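# Phylogenetic Reconstruction with Random Rearrangements

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the reconstruction of a complete binary evolutionary tree with $n$ leaves from raw circular genomes of length $k$. On every edge the genome is cut at each position with probability $p\le 1/2$, is reassembled in uniformly random order, and undergoes two-state substitutions. No genes or markers are identified in advance. We prove two results, for suitable constants $c$ and $C$:

1. If $p\le c/\log k$ and $k\ge(\log n)^C$, the tree can be reconstructed in polynomial time. This holds for discretized edge lengths anywhere below the Kesten–Stigum bound.
2. If $p\ge C/\log k$ and $p\ge(\log n)^{-c}$, no method reconstructs the tree, for any $k\le\exp(\exp\sqrt{\log n})$.

For genomes up to this length, the largest tolerable rate of rearrangement is therefore $\Theta(1/\log\log n)$. Moreover, longer genomes can be worse: at some rates the tree is recoverable when $k$ is polylogarithmic, but not when $k=n$. The main new tool is a multilinear vote that works up to the Kesten–Stigum bound and stays exactly unbiased when a few inputs are corrupted, each as a function of its own subtree.

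## 1 Introduction

In phylogenetic reconstruction we are given the genomes of $n$ living species and must recover the tree along which they evolved. The classical theory assumes that we know which sites of different genomes share an ancestor. In the two-state symmetric (CFN) model, $O(\log n)$ sites then suffice when the substitution rate is below the Kesten–Stigum bound, and polynomially many are needed above it [Mos04, DMR06].

In practice the correspondence between sites has to be inferred from the same data as the tree. Andoni, Braverman and Hassidim [ABH10] showed that both tasks can be carried out together, with short sequences, when the correspondence is disturbed by rare insertions and deletions (indels). Indels preserve the order of the sites, however, so the position of a site still says roughly where its relatives are. Rearrangements destroy this information, and a segment can then be located only by its content. We ask how much rearrangement a phylogeny can withstand.

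**The model.** The tree is complete and binary, with $n$ labelled leaves. Every vertex $v$ has a circular genome $X_v\in\{\pm1\}^{\mathbb Z_k}$, and the genome of the root is uniform. Along an edge $e$, independently of the other edges, the genome is copied in three steps.

1. *Cutting.* Each of the $k$ adjacencies is cut independently with probability $p_e$.
2. *Shuffling.* The pieces keep their orientation and are joined in a uniformly random cyclic order. A uniformly random site becomes position $0$.
3. *Substitution.* Each letter is flipped independently with probability $(1-\theta_e)/2$.

An algorithm receives the genomes of the leaves and must output the tree. The Kesten–Stigum condition is $2\theta_e^2>1$.

### 1.1 Related Work

Mossel [Mos04] introduced the recursive framework that we use, which alternates between finding a few levels of the tree and estimating the sequences at the top of those levels. Daskalakis, Mossel and Roch [DMR06] extended it to general trees.

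For indels, Daskalakis and Roch [DR13] gave an algorithm that uses polynomially long sequences. The algorithm of [ABH10] uses polylogarithmic length and tolerates indel probability $O(1/\log^2n)$. Ganesh and Zhang [GZ19] reached constant indel probabilities and the Kesten–Stigum bound, with polylogarithmic length and discretized edge lengths. All three compare blocks that occupy nearly the same positions in different sequences, so none applies to shuffled genomes.

We borrow three ideas from [ABH10]: aligning descendants to a distinguished reference, tracking damage by a bottom-up red and green coloring, and choosing a vote on which a corrupted input has little influence. Their vote for binary trees requires a small substitution rate. Hopkins and Li [HL24] study root inference against an adversary who controls randomly chosen leaves, and they too need a signal-to-noise ratio well above the Kesten–Stigum value.

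Random breakage models go back to Nadeau and Taylor [NT84]. Work on gene order phylogeny, such as [SB98, MS04], starts from genomes in which corresponding genes have already been labelled. We are not aware of an earlier reconstruction guarantee for deep trees from unlabelled rearranged sequences.

One edge of our model is a circular, noisy version of the torn-paper channel of Shomorony and Vahid [SV20]; see [LR26] for the noisy channel. The scale $p\approx1/\log k$ appears there, as does the idea of summarizing short pieces by a histogram. The capacity of the noiseless channel is a smooth positive function of $p\log k$, so the threshold that we find is an effect of the tree.

Fan, Legried and Roch [FLR22] used a local central limit theorem to show that counts of words of a fixed length do not determine a phylogeny. Our lower bound also uses a Gaussian approximation of word counts, but it applies to every method that sees the full genomes. Its outer structure follows [EKPS00, Mos03].

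### 1.2 Our Results

For the algorithm we assume discretized edge lengths, as in [Roc08, GZ19]. There are a known rational $\lambda\in(0,1)$ and a known integer $\tau$ such that $\theta_e=\lambda^{t_e}$, where the length $t_e\in\{1,\dots,\tau\}$ is unknown. The probabilities $p_e$ are also unknown and may differ between edges.

**Theorem 1.1.** *Suppose that $2\lambda^{2\tau}>1$. There are constants $c,C>0$, depending only on $\lambda$ and $\tau$, and an algorithm running in time polynomial in $n$ and $k$, with the following property for large $n$. If $k\ge(\log n)^C$ and $p_e\le c/\log k$ on every edge, the algorithm outputs the tree with probability at least $1-1/n$.*

The lower bound holds even when all edges have the same known parameters. We say that reconstruction is *impossible* if, for a uniformly random labelling of the leaves, every estimator is correct with probability $o(1)$.

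**Theorem 1.2.** *For every $\theta\in(0,1)$ there are constants $c,C>0$ with the following property. If all edges have parameters $\theta$ and $p$, where*
$$\max\{C/\log k,\ (\log n)^{-c}\}\le p\le 1/2\qquad\text{and}\qquad k\le\exp(\exp\sqrt{\log n}),$$
*then reconstruction is impossible.*

**Corollary 1.3.** *Let all edges have parameters $\theta$ and $p\le1/2$, where $\theta<1$ is rational and $2\theta^2>1$. There are constants $c,C>0$ such that:*

1. *If $p\le c/\log\log n$, the tree can be reconstructed when $k=\lceil(\log n)^C\rceil$.*
2. *If $p\ge C/\log\log n$, reconstruction is impossible for every $k\le\exp(\exp\sqrt{\log n})$.*
3. *If $(\log n)^{-c}\le p\le c/\log\log n$, the tree can be reconstructed when $k=\lceil(\log n)^C\rceil$, but reconstruction is impossible when $k=n$.*

The third statement has no counterpart for aligned sequences, where surplus sites can be discarded. Here we cannot discard the same sites in every species, because we do not know which sites they are.

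The Kesten–Stigum condition cannot be relaxed: when $2\theta^2<1$, polynomial length is necessary (Section 8.3). Our results locate the critical rate only up to a constant factor. They do not cover unbalanced trees, or indels occurring together with rearrangements.

## 2 Preliminaries

Logarithms are natural. In Sections 2–7 we work under the assumptions of Theorem 1.1 and write $p=\max_ep_e$. Implied constants depend only on $\lambda$ and $\tau$. Let $t(u,v)$ be the total length of the path from $u$ to $v$, and let $\theta_{uv}=\lambda^{t(u,v)}$.

**Sites.** The *history* consists of all cuts, orders and rotations. It identifies each position of each genome with one of the $k$ *sites* of the root. We write $X_v(i)$ for the letter of site $i$ at $v$. Given the history, the sites are independent copies of the CFN process.

The process on an edge is reversible. Indeed, every outcome with $N\ge1$ cuts has probability $p_e^N(1-p_e)^{k-N}/(k(N-1)!)$, and its inverse is again an outcome with $N$ cuts. Hence along any path in the tree the order of the sites changes by independent steps of cutting and shuffling.

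**Windows.** An *arc* of $v$ is a tuple of sites that are consecutive at $v$. It is *intact* along a path if it is an arc of every vertex on the path.

Put $w=\lceil C_w\log k\rceil$ and $W=16w$. A *window* is an arc of length $W$. It consists of sixteen *blocks* of length $w$, and blocks $2,\dots,15$ form its *core*. A *word* is a vector in $[-1,1]^W$, divided in the same way.

For a window $J$ of $v$, let $J^L$ and $J^R$ be the windows of $v$ obtained by moving it $w$ positions to the left and to the right. Their cores $J^-$ and $J^+$ are the first and the last fourteen blocks of $J$.

**Rounds.** The algorithm climbs $H\ge8$ levels at a time. A vertex is *active* if its height is a multiple of $H$. For an active internal vertex $v$, let $U(v)$ be the set of its $D=2^H$ descendants $H$ levels down.

The constants are chosen in the following order. Section 5.1 fixes $H$, and Section 5.3 fixes $C_w$. We then take $c$ small, so that $pW$ is below any required constant. Finally we take $C$ large.

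**Subgaussian variables.** A variable $Z$ is *$\sigma$-subgaussian* if $\mathbb Ee^{sZ}\le e^{\sigma^2s^2/2}$ for all real $s$. By Hölder's inequality, the parameters add when such variables are summed, whatever their dependence.

## 3 Overview of Techniques

We never reconstruct the order of an ancestral genome. For each active vertex we keep only a list of words, which estimate most of its windows. A window is long enough to be recognized among $k$ candidates, and short enough to survive a round uncut with good probability. Recognition certifies only the core of a window, so we restore the full length by joining two overlapping cores.

The main difficulty is that the letters decide which words are found. This biases the estimates, and near the Kesten–Stigum bound the recursion can amplify a bias along with the signal. We remove the bias with the polynomial
$$\tfrac12(\ell_1+\ell_2+\ell_3-\ell_1\ell_2\ell_3).$$
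On signs, this is majority. We apply it instead to independent *unbiased* estimators of a sign $x$. The coefficient of $\ell_1$ is then $(1-\ell_2\ell_3)/2$, whose mean is $(1-x^2)/2=0$. So one estimator can be corrupted without changing the mean, however noisy the estimators are, provided that the corruption does not depend on the other two. To secure this independence we never align the voters with each other. Each is aligned with separate reference descendants, which do not vote.

A second difficulty is that $w$ may be only of order $\log\log n$, so false matches do occur somewhere in the tree. We call the resulting damage *defects*. The number of defects at a vertex is controlled by the *second* largest number among its descendants in $U(v)$. Hypercontractivity then bounds the defects at all vertices simultaneously.

For the lower bound, suppose that $p\log k$ is large. Long pieces cover a small part of the genome, so they carry a small part of the information. Short pieces matter only through their histogram, which is nearly Gaussian. Substitutions strongly damp all but $\mathrm{poly}(1/p)$ coordinates of this histogram. Thus a deep subtree reveals only $\mathrm{poly}(1/p)$ bits about its root, while placing it in the tree requires $\Omega(\log n)$ bits.

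Section 4 studies the history alone. Section 5 gives the algorithm for one vertex, Section 6 bounds its defects, and Section 7 recovers the tree. Section 8 proves the lower bound and can be read independently of Sections 4–7.

## 4 Red and Green Windows

### 4.1 The coloring

All windows of a leaf are green. A window $J$ of an active internal vertex $v$ is *red* in either of two cases:

1. The arc $J^L\cup J^R$ is cut on some edge between $v$ and $U(v)$.
2. That arc is not cut, and at two or more vertices of $U(v)$ one of the windows $J^L,J^R$ is red.

Otherwise $J$ is *green*.

**Lemma 4.1.** *If $pW$ is small enough, a given active vertex has at most $k/10$ red windows, except with probability $k2^{-\lfloor k/W\rfloor}$.*

*Proof.* Put $\beta=(5D^2)^{-4}$ and assume $2pW\le\beta^{12}$. We prove the following by induction on the height. If windows at prescribed positions have a union of size $\ell W$, then they are all red with probability at most $\beta^\ell$.

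Pass to a minimal subfamily with the same union. It covers each site at most twice, so it has $m\le2\ell$ members. Assign to each member a reason for being red. A reason is either a topmost edge on which case 1 occurs, or two vertices of $U(v)$ with a choice of $L$ or $R$ for each. There are at most $(5D^2)^{m}\le\beta^{-\ell/2}$ assignments. Fix one, with $m_1$ reasons of the first kind.

Each arc $J^L\cup J^R$ meets at most five of the others. So at least $m_1/6$ of the arcs of the first kind are pairwise disjoint. Exposing the edges from the top down, these arcs are all cut as prescribed with probability at most $(2pW)^{m_1/6}\le\beta^{2m_1}$.

The cores of the remaining members cover at least
$$(\ell-m_1)W-2wm\ge(3\ell/4-m_1)W$$
sites. The core of $J$ lies in both $J^L$ and $J^R$. Hence each of these sites lies in a prescribed red window at two different vertices of $U(v)$. The histories below these vertices are independent of each other and of the edges above them. By induction, the prescribed windows are all red with conditional probability at most $\beta^{3\ell/2-2m_1}$. Multiplying the three bounds gives $\beta^\ell$.

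Now let $M=\lfloor k/W\rfloor$. If more than $k/10$ windows are red, then by averaging there are $M$ consecutive disjoint windows of which at least $M/10$ are red. This has probability at most $k2^M\beta^{M/10}\le k2^{-M}$. ∎

### 4.2 Deceptive windows

We will compare windows at their two ends, so we must know that matching ends rarely conceal a different middle. Let $u,u'$ be distinct vertices of $U(v)$. A window of $u$ is *deceptive* for $u'$ if it contains a site $x$ and a later site $y$ with two properties: the arc from $x$ to $y$ is not intact along the path to $u'$, and the forward distance from $x$ to $y$ is the same at $u'$ as at $u$.

**Lemma 4.2.** *Suppose $pW\le1$. A deceptive window exists with probability $O(pW)$. Except with probability $O(e^{-\sqrt k})$, there are $O(W^4\sqrt k)$ deceptive windows.*

*Proof.* The path has at most $2H$ steps. Take $x,y$ as in the definition, at distance $d<W$. Call the last step that cuts the current forward arc from $x$ to $y$ their *critical step*. Immediately after it, their distance is already $d$.

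*The first assertion.* There are $\lceil k/W\rceil$ arcs of length $2W$ such that every window of $u$ lies in one of them. Fix one such arc $\mathcal A$. Call an adjacency *near* if it is currently within distance $W$ of a site of $\mathcal A$. Let $Z_t$ be the number of near cuts at step $t$, and let $Z_{\le t}$ and $Z_{<t}$ be the partial sums.

After step $t$, the cuts made so far divide $\mathcal A$ into at most $1+Z_{\le t}$ fragments. So the number of near adjacencies at step $t$ is at most $4W(1+Z_{<t})$, and it is also at most $8W^2\le k/2$. Given the past, $Z_t$ is binomial with third moment $O(pW(1+Z_{<t})^3)$. By induction over the steps,
$$\mathbb EZ_{\le t}^3=O(pW).$$

Suppose that $t$ is critical for $x,y\in\mathcal A$. The stretch from $x$ to the next cut remains in the arc from $x$ to $y$, so that cut is near and $Z_t\ge1$. Also $Z_{\le t}\ge2$. Otherwise the arc was uncut before step $t$, received exactly one cut, and kept its length, which would make it intact along the whole path.

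Condition on the cuts at step $t$, and let $N$ be their number. The requirement that $x,y$ return to their original distance fixes the relative position of their fragments. If these lie in different pieces, at most one of the $N-1$ places for the second piece among the others is right. If they lie in the same piece, all cuts fall in an arc of length $d$ starting at $x$, so $N=Z_t$. In either case, step $t$ is critical for some pair in $\mathcal A$ with conditional probability at most
$$\mathbf 1\{Z_{\le t}\ge2\}\cdot 2(1+Z_{\le t})^2\cdot Z_t/N .$$

To bound the expectation, write the factor $Z_t$ as a sum over near adjacencies, and condition in each term on that adjacency being cut. The number $N'$ of cuts that are not near is independent of the near cuts. It is binomial with at least $k/2$ trials, so $p_e\,\mathbb E[1/(1+N')]\le2/k$ for the edge $e$ of this step. The expectation is therefore at most
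$$\frac{16W}{k}\,\mathbb E\big[(2+Z_{\le t})^3\,\mathbf 1\{Z_{\le t}\ge1\}\big]=O(W/k)\cdot pW.$$
Summing over $t$ and $\mathcal A$ proves the first assertion.

*The second assertion.* Fix a step and its cuts, and lay the pieces down one at a time, starting from a fixed piece. Call a placement a *hit* if the new piece contains a site that, at $u$, is within distance $W$ of one of the last $W$ sites laid down. At most $2W^2$ pieces qualify. So while at least $\sqrt k$ pieces remain, a hit has conditional probability at most $2W^2/\sqrt k$. By the Chernoff bound there are at most $5W^2\sqrt k$ hits in all, except with probability $e^{-\sqrt k}$.

If this step is critical for $x,y$, then $y$ is among the first $W$ sites of a hit piece, or among the first $W$ sites laid down. Each site belongs to $W$ windows of $u$, and the bound follows. ∎

## 5 The Algorithm

### 5.1 The vote

In this subsection we condition on the history. An *array* is a collection of numbers $S(J,i)$, where $J$ ranges over a fixed finite family of tuples of sites and $i\in J$. Functions are applied to arrays entry by entry. For an array $g$, put
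$$\|g\|^2=\sum_i\Big(\sum_J|g(J,i)|\Big)^2 .$$

An array is *local* at $z$ if its entries lie in $[-1,1]$ and it is a function of the genomes in the subtree of $z$. A local array $S$ is *$(b,\sigma)$-centered* at $z$ if, for every $g$ and conditionally on every value of $X_z$,
$$\sum_{J,i}g(J,i)\big(S(J,i)-bX_z(i)\big)\quad\text{is }\sigma\|g\|\text{-subgaussian.}$$
This property is preserved if entries are omitted, repeated at the same site, or supplemented by entries equal to $bX_z(i)$.

**Lemma 5.1.** *For every $b\in(0,1]$ there is a rational $b'\in(0,1]$ with the following property. Every vertex $z$ of height at least $3$ has descendants $u_1,\dots,u_4$ three levels down and a multilinear map $F:[-1,1]^4\to[-1,1]$, determined by $b$ and the edge lengths in these levels, for which the following holds.*

*Let $S_j$ be $(b,\sigma)$-centered at $u_j$, and let $M_j$ be any array that is local at $u_j$. Then there is an array $S$, $(b',\sigma+1)$-centered at $z$, which equals $F(M_1,\dots,M_4)$ at every entry where $M_j=S_j$ for at least three values of $j$.*

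*Proof.* Let $z_1$ be a child of $z$, and $z_2$ a child of $z_1$. Let $u_1,u_2$ be the children of $z_2$. Choose $u_3$ below the other child of $z_1$, and $u_4$ below the other child of $z$.

Consider one site, and put $s=\theta_{z_1z_2}$ and $r=\theta_{zz_1}$. Bayes' rule gives
$$\mathbb E[X_{z_1}\mid X_{z_2},X_z]=\mu X_{z_2}+\nu X_z,\qquad \mu=\frac{s(1-r^2)}{1-s^2r^2}>0,\quad \nu=\frac{r(1-s^2)}{1-s^2r^2}.$$
Define the linear forms
$$\ell_1=\frac{y_1}{b\theta_{z_2u_1}},\qquad \ell_2=\frac{y_2}{b\theta_{z_2u_2}},\qquad \ell_3=\frac1\mu\Big(\frac{y_3}{b\theta_{z_1u_3}}-\frac{\nu y_4}{b\theta_{zu_4}}\Big),$$
and the polynomial
$$F(y)=\frac{b'}{2\theta_{zz_2}}(\ell_1+\ell_2+\ell_3-\ell_1\ell_2\ell_3).$$
There are finitely many choices of edge lengths. Take $b'$ so small that, for all of them, the absolute values of the coefficients of $F$ sum to at most $\kappa=1/28$.

Let $\xi=(bX_{u_1},\dots,bX_{u_4})$. Given $X_{z_2}$ and $X_z$, the three groups $X_{u_1}$, $X_{u_2}$ and $(X_{u_3},X_{u_4})$ are independent, and each $\ell_j(\xi)$ has mean $X_{z_2}$. A partial derivative of $F$ is a multiple of one minus the product of the two forms that do not contain its variable. Therefore
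$$\mathbb E[F(\xi)\mid X_z]=b'X_z,\qquad \mathbb E[\partial_jF(\xi)\mid X_z,X_{u_j}]=0. \tag{1}$$

Put $E_j=M_j-S_j$, and define
$$f(y)=F(y)+\sum_jE_j\,\partial_jF(y),\qquad S=f(S_1,\dots,S_4).$$
Then $|S|\le9\kappa\le1$. By multilinearity, $S=F(M_1,\dots,M_4)$ wherever at most one $E_j$ is nonzero.

To see that $S$ is centered, replace the arguments $S_j$ of $f$ by $\xi_j$ one at a time. This gives
$$S-b'X_z=\sum_jc_j\,(S_j-\xi_j)+\sum_jE_j\,\partial_jF(\xi)+\big(F(\xi)-b'X_z\big).$$
Here $c_j$ is a value of $\partial_jf$, which involves neither $y_j$ nor $E_j$. So $c_j$ is determined by genomes outside the subtree of $u_j$, and $|c_j|\le7\kappa=1/4$. We pair each term with a test array $g$.

- For $c_j(S_j-\xi_j)$, condition on $X_{u_j}$ and on all genomes outside its subtree. The term is $\sigma\|g\|/4$-subgaussian.
- For $E_j\partial_jF(\xi)$, condition on $X_z$ and on the subtree of $u_j$. This fixes $E_j$. The values of $\partial_jF(\xi)$ at different sites are independent, and have mean zero by (1). By Hoeffding's lemma the term is $2\kappa\|g\|$-subgaussian.
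- Given $X_z$, the last term is $\kappa\|g\|$-subgaussian, for the same reason.

The parameters sum to at most $(\sigma+1)\|g\|$. ∎

This step weakens the signal from $b$ to $b'$. We restore it by averaging over many levels, as in [Mos04]. Put
$$\theta_*=\lambda^\tau,\qquad V=1+\frac{\theta_*^2}{2\theta_*^2-1}.$$

**Lemma 5.2.** *Let $b\in(0,1]$, let $b^2(2\theta_*^2)^h\ge4$, and let $0<b'\le1/(2V)$. For a vertex $z$ of height at least $h$ there is a multilinear map $F:[-1,1]^{2^h}\to[-1,1]$ with the following property. If $S_u$ is $(b,\sigma)$-centered at $u$ for each descendant $u$ that is $h$ levels below $z$, then $F((S_u)_u)$ is $(b',\sigma/2+1)$-centered at $z$.*

*Proof.* For a vector of signs $y$, let $T(y)=2^{-h}\sum_uy_u/(b\theta_{zu})$. Let $F_0$ be the multilinear extension of $T/V$ truncated to $[-1,1]$. Then
$$\sum_u\sup|\partial_uF_0|^2\le\frac1{b^2(2\theta_*^2)^h}\le\frac14 .$$

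Consider one site, put $\xi_u=bX_u$, and draw conditionally independent signs $Y_u$ with means $\xi_u$. Then $\mathbb E[T(Y)\mid X_z]=X_z$. Grouping pairs of vertices by the depth of their common ancestor gives
$$\mathbb E[T(Y)^2\mid X_z]\le\tfrac14+\sum_{j\ge0}2^{-j-1}\theta_*^{-2j}\le V.$$
Truncation at $\pm V$ changes $T$ by at most $T^2/(4V)$. By this and symmetry, $\mathbb E[F_0(\xi)\mid X_z]=b_0X_z$ with $b_0\ge3/(4V)$. Set $F=(b'/b_0)F_0$.

Write $F((S_u)_u)-F(\xi)=\sum_uc_u(S_u-\xi_u)$, where $c_u$ is a value of $\partial_uF$ that depends only on $\xi$ and on the arrays preceding $S_u$. Condition on the genomes down to depth $h$, and expose the subtrees in order. After pairing with $g$, the squared subgaussian parameters of the successive terms add, so this sum is $\sigma\|g\|/2$-subgaussian. The term $F(\xi)-b'X_z$ contributes at most $\|g\|$, by Hoeffding's lemma. ∎

Let $a=\theta_*^2/(2V)$. Apply Lemma 5.1 twice, starting from $b=a$. Take $h$ as in Lemma 5.2 for the resulting value of $b$, and put $H=h+8$.

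For an active internal vertex $v$, fix a grandchild $v'$. The vertices of $U(v)$ below $v'$ are the *inputs*. The *vote* $\Phi_v$ is the following function of one number per input. First apply two layers of the maps of Lemma 5.1. Then apply the map of Lemma 5.2 at $v'$, with $b'=a/\theta_{vv'}$. Its coefficients are rational and are determined by the edge lengths between $v$ and $U(v)$.

**Corollary 5.3.** *For each input $u$, let $S_u$ be $(a,6)$-centered at $u$ and let $M_u$ be local at $u$. There is an array, $(a/\theta_{vv'},5)$-centered at $v'$, which equals $\Phi_v((M_u)_u)$ at every entry where $M_u\ne S_u$ for at most three inputs.*

*Proof.* In the three stages the parameter $\sigma$ goes from $6$ to $7$, $8$ and $5$. A disagreement after the second layer needs two disagreements after the first layer, and hence four among the inputs. ∎

### 5.2 Reconstructing a single vertex

Put $R=(2H+6)\tau$ and $\varepsilon=a^2\lambda^R(1-\lambda)/4$. The *correlation* of two blocks of numbers is their inner product divided by $w$. They *agree* if their correlation is at least $2\varepsilon$. Two words *match* if their first blocks agree and their last blocks agree.

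Each active vertex $u$ receives a list $L_u$ of words. Different entries of a list count as different words. At a leaf, the list consists of the $k$ windows of $aX_u$.

For an active internal vertex $v$, choose eight *references* in $U(v)$. Four lie below the sibling of $v'$, and four lie below the child of $v$ that is not an ancestor of $v'$. The path between references from different groups passes through $v$.

> **Algorithm 1: computing $L_v$ from the lists $L_u$, $u\in U(v)$.**
>
> 1. Consider the sets of six pairwise matching words from six different references. Choose a maximal disjoint family of these sets, and call its members *bundles*.
> 2. For each input $u$ separately, *attach* words of $L_u$ to bundles. A word may be attached to a bundle if it matches at least two words of the bundle. Choose a maximal set of attachments that uses no word and no bundle twice.
> 3. A bundle is *full* if all but at most two inputs have a word attached to it. Its *value* is $\Phi_v$ applied entrywise to the cores of these words, with zero for a missing word.
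> 4. A pair $(B,B')$ of distinct full bundles is a *link* if there are three disjoint pairs $(y,y')\in B\times B'$, each from two different lists, in which block 4 of $y$ agrees with block 2 of $y'$. Choose a maximal set of links in which no bundle is first twice or second twice.
> 5. For each chosen link, output the value of $B$ followed by the last two blocks of the value of $B'$.

All choices are made greedily in a fixed order, and children are ordered by their smallest leaf label. Step 1 looks only at the references. Step 2, for a given $u$, looks only at the references and at $L_u$.

Until Section 7 we analyze the *ideal run*, in which Algorithm 1 is applied with the true tree and the true edge lengths.

### 5.3 The reconstruction guarantee

For each active vertex $v$ we define an array $S_v$, indexed by the windows of $v$ and called its *shadow*. The algorithm does not know the shadow, but most of its words will be exact copies of rows $S_v(J,\cdot)$. At a leaf, put $S_v(J,i)=aX_v(i)$.

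A *labelling* of $L_v$ assigns distinct windows to some of its words, so that a word labelled $J$ equals $S_v(J,\cdot)$. A *defect* is an unlabelled word, or a green window that is not a label. We fix, by a deterministic rule, a labelling with the fewest defects, and call their number $s_v$. At a leaf $s_v=0$. All these objects will depend only on the history and the genomes in the subtree of $v$.

Let $v$ be internal and let $K$ be an arc of $v$ of length $14w$. If $K$ is intact from $v$ to $u\in U(v)$, write $K_u$ for the window of $u$ whose core is $K$. A bundle *claims* $K$ if, for at least five references $r$, it contains the word labelled $K_r$. There are eight references and the bundles are disjoint, so at most one bundle claims $K$.

For each input $u$, define two arrays indexed by these arcs:

- $S'_u(K,i)=S_u(K_u,i)$ if $K_u$ is defined, and $S'_u(K,i)=aX_u(i)$ otherwise.
- $M_u(K,\cdot)$ is the core of the word of $L_u$ attached to the bundle that claims $K$. It is zero if there is no such word.

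Fix the history and all genomes outside the subtree of $v'$. This fixes the bundles and their claims, so $M_u$ is local at $u$. By induction and the next lemma, $S'_u$ is $(a,6)$-centered at $u$. Let $S'$ be the array that Corollary 5.3 provides. Define $S_v(J,\cdot)$ to be $S'(J^-,\cdot)$ followed by the last two blocks of $S'(J^+,\cdot)$.

**Lemma 5.4.** *Given the history, $S_v$ is $(a,6)$-centered at $v$.*

*Proof.* This is clear at a leaf. Otherwise put $b=a/\theta_{vv'}\le1$ and write
$$S_v-aX_v=(S_v-bX_{v'})+b(X_{v'}-\theta_{vv'}X_v).$$
Pair both terms with $g$. Given $X_{v'}$ and the genomes outside its subtree, the first is $5\|g\|$-subgaussian by Corollary 5.3. Given $X_v$, the second is $\|g\|$-subgaussian by Hoeffding's lemma. ∎

Now let $u\ne u'$ be any two active vertices of the same height. Take a block of a window $J$ of $u$ and a block of a window $J'$ of $u'$. Let $\varphi$ be the fraction of the $w$ offsets at which they hold the same site. The pair $(J,J')$ is *deviant* if, for some choice of the two blocks, the correlation of the corresponding parts of the shadows differs from $a^2\theta_{uu'}\varphi$ by more than $\varepsilon$.

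**Lemma 5.5.** *Let $C_w=1800/\varepsilon^2$. For given $u,u'$, a deviant pair exists with probability at most $1/k$. Except with probability $k^{-\sqrt k}$, some set of at most $4W\sqrt k$ windows of $u$ and $u'$ meets every deviant pair.*

*Proof.* Fix the history. Suppose there are $s$ deviant pairs whose windows are pairwise disjoint at $u$ and pairwise disjoint at $u'$. For some choice of windows, blocks and signs, a sum of $sw$ terms
$$\pm\big(S_u(J,i)S_{u'}(J',i')-a^2\theta_{uu'}\mathbf 1\{i=i'\}\big)$$
then exceeds $\varepsilon sw$. Each site occurs at most once as $i$ and at most once as $i'$.

Fix such a choice, and split each term as
$$(S_u-aX_u)S_{u'}+aX_u(S_{u'}-aX_{u'})+a^2\big(X_uX_{u'}-\mathbb E[X_uX_{u'}]\big).$$
Condition on $X_u$ and on the genomes outside its subtree. By Lemma 5.4, the sum of the first parts is $6\sqrt{sw}$-subgaussian. The same argument at $u'$ applies to the second parts. The sum of the third parts depends on at most $2sw$ independent sites, and each site changes it by at most $4$. By the bounded differences inequality it is $3\sqrt{sw}$-subgaussian.

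So the whole sum exceeds $\varepsilon sw$ with probability at most $\exp(-\varepsilon^2sw/450)\le k^{-4s}$. There are at most $(512k^2)^s$ choices, and hence such a family exists with probability at most $k^{-s}$.

Taking $s=1$ gives the first assertion. For the second, take a maximal such family. It has at most $\sqrt k$ pairs, except with probability $k^{-\sqrt k}$. The windows that overlap its members meet every deviant pair. ∎

## 6 The Algorithm Follows the Coloring

Fix an active internal vertex $v$. Let $\mathcal F$ be a smallest set of windows, each belonging to a specified vertex of $U(v)$, that contains all deceptive windows and meets all deviant pairs among these vertices. Put $f_v=|\mathcal F|$. Lemmas 4.2 and 5.5 give
$$\Pr(f_v>0)=O(pW+1/k),\qquad \Pr(f_v>k^{2/3})=O(e^{-\sqrt k}). \tag{2}$$

The next lemma is deterministic. It says that one list may be arbitrarily bad at no cost.

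**Lemma 6.1.** *For every $u^*\in U(v)$,*
$$s_v\le3D\Big(f_v+\sum_{u\in U(v)\setminus\{u^*\}}s_u\Big).$$

*Proof.* Let $s$ be the quantity in parentheses. Call the words of $L_{u^*}$ *wild*. A word of another list is *stray* if it is unlabelled or its label is in $\mathcal F$, and it is *sound* otherwise. A bundle is *spoiled* if a stray word belongs to it or is attached to it. There are at most $s$ stray words, and hence at most $s$ spoiled bundles.

Two facts hold for sound words from different lists.

**(a)** If two of their blocks agree, these blocks hold the same site at some offset. If two of their blocks hold the same site at every offset, they agree. This follows because the pair is not deviant and $a^2\theta_{uu'}\ge4\varepsilon$.

**(b)** If the words match, their labels have the same core, and this core is intact along the path between the two vertices. Indeed, (a) gives a site in the first block and a site in the last block that have the same offsets in both labels. The labels are not deceptive, so the arc between these sites is intact.

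*Unspoiled bundles are correct.* An unspoiled bundle has at least five sound words, so it has sound words from both groups of references. Apply (b) to pairs from different groups. Their paths pass through $v$, so there is an arc $K$ of $v$ such that each sound word, from a list $L_r$, is labelled $K_r$. Thus the bundle claims $K$.

A sound word attached from an input $u$ matches at least one sound word of the bundle. By (b) it is labelled $K_u$. If the bundle is full, it follows that $M_u(K,\cdot)=S'_u(K,\cdot)$ for all inputs except $u^*$ and at most two missing ones. By Corollary 5.3 its value is $S'(K,\cdot)$.

*Links between them are correct.* Let two unspoiled full bundles claim $K$ and $K'$. Together they contain at most two wild words, so one of any three disjoint pairs consists of sound words. If they form a link, (a) shows that $K'$ is $K$ moved $2w$ positions to the right. Conversely, if $K'$ is this shift of $K$, then (a) and the five sound words of each bundle show that they form a link.

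A chosen link of this kind outputs $S_v(J,\cdot)$, where $J^-=K$ and $J^+=K'$. We label this word $J$, and different links receive different labels. At most $2s$ chosen links involve a spoiled bundle, so at most $2s$ words remain unlabelled.

*Few green windows are missed.* Call an arc $K$ *affected* in any of the following cases:

- For some $u\ne u^*$, the window $K_u$ is in $\mathcal F$, or is green and is not a label.
- For some $u\ne u^*$, the word labelled $K_u$ belongs to a spoiled bundle or is attached to one.
- An unspoiled bundle claiming $K$ forms a chosen link with a spoiled bundle.

These cases account for at most $s$, $Ds$ and $2s$ arcs respectively.

Let $J$ be green, suppose that neither $J^-$ nor $J^+$ is affected, and let $K$ be one of them. By the definition of the coloring, $K_u$ is the same tuple of sites for all $u\in U(v)$, and it is green for all but at most one $u$. So it labels a sound word for all but at most two $u$. By (a), these words match each other.

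At least six of these words come from references. By maximality in Step 1, one of them lies in a bundle $B$. This bundle is unspoiled, so it claims $K$.

Consider an input $u$ that has a sound word labelled $K_u$. This word matches the sound words of $B$. It is not attached to any other bundle, since that bundle would be spoiled or would also claim $K$. By maximality in Step 2, some word of $L_u$ is attached to $B$. Hence $B$ is full.

The bundles that claim $J^-$ and $J^+$ therefore form a link. A different chosen link that blocked it would involve a spoiled bundle, which is excluded. So this link is chosen and $J$ is a label. In total, $s_v\le2s+2(D+3)s\le3Ds$. ∎

We use the two-function hypercontractive inequality [OD14, Chapter 10]. If $X$ is a uniform sign vector and $X'$ is obtained from it by flipping each coordinate independently with probability $(1-\rho)/2$, where $0\le\rho\le1$, then
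$$\mathbb E[f(X)f'(X')]\le\|f\|_{1+\rho}\|f'\|_{1+\rho}.$$

**Lemma 6.2.** *If $c$ is small enough and $C$ is large enough, every active vertex $v$ satisfies $\Pr(s_v>k^{3/4})\le n^{-3}$.*

*Proof.* Let $u\ne u'$ lie in $U(v)$. Given the strings $X_u$ and $X_{u'}$, the numbers $s_u$ and $s_{u'}$ are independent, and the law of each depends only on its own string. Moreover, $X_u$ is uniform, and $X_{u'}$ is a noisy copy of it, permuted independently of the letters, with correlation at most $\lambda$. Condition on the permutation and apply hypercontractivity to the two conditional probabilities. They take values in $[0,1]$, so
$$\Pr(s_u>x,\ s_{u'}>x)\le\big(\Pr(s_u>x)\Pr(s_{u'}>x)\big)^{1/(1+\lambda)}. \tag{3}$$

Define $\gamma>0$ by $1+2\gamma=2/(1+\lambda)$, and fix $q>0$ with $D^2q^\gamma\le1/2$. By (2) we may assume $\Pr(f_v>0)\le q/2$. By Lemma 6.1, $s_v>0$ implies that $f_v>0$ or that two of the $s_u$ are positive. Using (3) and induction on the height,
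$$\Pr(s_v>0)\le q/2+D^2q^{1+2\gamma}\le q .$$

Let $x_0=0$ and $x_{j+1}=3D(k^{2/3}+Dx_j)$, and put $q_j=\max_v\Pr(s_v>x_j)\le q$. If $s_v>x_{j+1}$, then $f_v>k^{2/3}$ or two of the $s_u$ exceed $x_j$. By (2) and (3),
$$q_{j+1}\le D^2q_j^{1+2\gamma}+\tfrac12n^{-3}\le\max\{q_j^{1+\gamma},\ n^{-3}\}.$$
Hence $q_j\le n^{-3}$ for some $j=O(\log\log n)$. For this $j$,
$$x_j\le(6D^2)^jk^{2/3}=(\log n)^{O(1)}k^{2/3},$$
which is at most $k^{3/4}$ when $C$ is large. ∎

## 7 Finding Siblings

Let $\mathcal G$ be the event that the ideal run has the following properties.

- Every active vertex has at most $k/10$ red windows and at most $k^{3/4}$ defects.
- For every two active vertices of the same height, some set of at most $4W\sqrt k$ windows meets all deviant pairs.
- Every edge has at most $k/(10RW)$ cuts.

Assume $pW\le1/(20R)$. By Lemmas 4.1, 5.5 and 6.2, the Chernoff bound and a union bound, $\Pr(\mathcal G)\ge1-1/n$.

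Let $u\ne u'$ be active vertices of the same height. For $t\in\{1,\dots,R\}$, join a word of $L_u$ to a word of $L_{u'}$ if their first blocks have correlation at least $a^2\lambda^t-\varepsilon$. Let $\hat t(u,u')$ be the least $t$ for which this bipartite graph has $k/2$ or more disjoint edges. If there is no such $t$, put $\hat t(u,u')=\infty$.

**Lemma 7.1.** *On $\mathcal G$, we have $\hat t(u,u')=t(u,u')$ if $t(u,u')\le R$, and $\hat t(u,u')=\infty$ otherwise.*

*Proof.* Let $t\le R$ and $t<t(u,u')$. Two labelled words whose labels are not a deviant pair have correlation at most $a^2\lambda^{t+1}+\varepsilon<a^2\lambda^t-\varepsilon$. So the graph has a vertex cover of size at most $2k^{3/4}+4W\sqrt k<k/2$.

Now let $t=t(u,u')\le R$. The path has at most $R$ edges, so at least $9k/10$ windows are intact along it. Discard those that are red at either end, are not labels at both ends, or belong to the set that meets the deviant pairs. At least $7k/10-o(k)$ windows remain. Each gives an edge between the two words that it labels, and these edges are disjoint. ∎

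**Proof of Theorem 1.1.** Assume $\mathcal G$. Suppose that we have recovered the tree up to an active level, and that our lists there are those of the ideal run. Lemma 7.1 gives all distances up to $R$ in this level. We recover the next $H$ levels one at a time.

At each of these levels, subtracting the known edge lengths from the distances between descendants gives $t(x,y)$ whenever it is at most $6\tau$. Otherwise it shows that $t(x,y)>6\tau$. If the level has two vertices, we join them and stop.

If it has more, we use the four point condition. Two vertices $x,y$ are siblings exactly when $t(x,y)\le2\tau$ and there are no two further vertices $x',y'$ of the level with
$$t(x,x')\le2\tau,\qquad t(y,y')\le2\tau,\qquad t(x,x')+t(y,y')<t(x,y)+t(x',y').$$
Indeed, for siblings the last inequality always fails. For other pairs, the true siblings of $x$ and $y$ satisfy all three conditions. Every distance in this test is at most $6\tau$. If $x,y$ are siblings, the edge above $x$ has length $(t(x,y)+t(x,z)-t(y,z))/2$, where $z$ is any third vertex of the level within distance $4\tau$ of both.

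After $H$ levels we know everything that Algorithm 1 requires, and applying it reproduces the next lists of the ideal run. By induction we recover the tree.

On $\mathcal G$ every list has at most $2k$ words, and we abort if a list is longer. Each vote is a multilinear polynomial in at most $D/4$ variables, with coefficients from a fixed finite set of rationals. So all numbers have $O(n)$ bits, and the running time is polynomial. ∎

## 8 The Lower Bound

In this section all edges have parameters $\theta\in(0,1)$ and $p\le1/2$, and constants depend only on $\theta$. Let $Y_v$ be the tuple of leaf genomes below $v$, in their order in the tree. For $v$ of height $h$, put $I_h=I(X_v;Y_v)$. Note that $I_h\le k$.

**Proposition 8.1.** *There are constants $C,r$ such that, if $p\ge C/\log k$, then $I_h\le Cp^{-r-1}$ for all $h\ge Cp^{-1}\log\log k$.*

Call a pair of random variables $(N,N')$ *$(\eta,B)$-contracting* if
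$$I(Y;N')\le\eta\,I(Y;N)+B\quad\text{for every Markov chain }Y-N-N'.$$

We need two standard facts. First, independent pairs that are $(\eta,B_j)$-contracting together form an $(\eta,\sum_jB_j)$-contracting pair. For two pairs,
$$\begin{aligned}I(Y;N_1',N_2')&=I(Y;N_1')+I(Y,N_1';N_2')\\&\le\eta\big(I(Y;N_1)+I(Y,N_1;N_2)\big)+B_1+B_2\\&=\eta\,I(Y;N_1,N_2)+B_1+B_2 ,\end{aligned}$$
and the general case follows by induction.

Second, let $(\Gamma,\Gamma')$ be jointly Gaussian with unit variances and correlation $\rho$. This pair is $(0,-\frac12\log(1-\rho^2))$-contracting by data processing. It is also $(\rho^2,0)$-contracting, because the conditional entropy power inequality and convexity give
$$e^{-2I(Y;\Gamma')}\ge\rho^2e^{-2I(Y;\Gamma)}+1-\rho^2\ge e^{-2\rho^2I(Y;\Gamma)}.$$

### 8.1 Histograms of short pieces

We use the following theorem of Valiant and Valiant [VV10, Theorem 4], in the form stated in [DKT15, Theorem 6].

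**Theorem 8.2.** *Let $N$ be a sum of $m$ independent random vectors with values in $\{0,e_1,\dots,e_d\}$, and let $\sigma^2>0$ be the least eigenvalue of its covariance matrix. Take the Gaussian vector with the same mean and covariance, and round each coordinate to the nearest integer. Its total variation distance from $N$ is at most $2.2\,d^{4/3}\sigma^{-1/3}(3.1+0.83\log m)^{2/3}$.*

Let $\binom{\ell}{\le r}$ denote the number of subsets of $\{1,\dots,\ell\}$ with at most $r$ elements.

**Lemma 8.3.** *There is a constant $A$ with the following property. Let $N$ be the histogram of $m\ge2^{A\ell}$ independent uniform strings in $\{\pm1\}^\ell$. Let $N'$ be their histogram after each letter is flipped with probability $(1-\theta)/2$. For every integer $r\ge0$, the pair $(N,N')$ is $\big(\theta^{2r+2},O(\binom{\ell}{\le r})\big)$-contracting.*

*Proof.* Put $Q=2^\ell$. Dropping one coordinate identifies a histogram of total $m$ with a point of $\mathbb Z^{Q-1}$. For a nonempty set $S\subseteq\{1,\dots,\ell\}$, let $\chi_S(x)=\prod_{i\in S}x_i$ and
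$$\Lambda(N)_S=m^{-1/2}\sum_xN_x\chi_S(x).$$
By Parseval's identity, $\Lambda$ extends to an affine bijection of $\mathbb R^{Q-1}$ whose linear part has norm at most $Q/\sqrt m$. Let $\Psi$ be $\Lambda^{-1}$ followed by rounding.

The vector $\Lambda(N)$ has mean zero and identity covariance. So the covariance of $N$ has least eigenvalue at least $m/Q^2$. By Theorem 8.2, we can couple $N$ with a standard Gaussian vector $\Gamma$ so that $N=\Psi(\Gamma)$, except with probability $O(Q^2m^{-1/7})$. When this equality holds, $\|\Lambda(N)-\Gamma\|_2\le Q^{3/2}m^{-1/2}$.

Given a Markov chain $Y-N-N'$, generate $\Gamma$ from $N$ using fresh randomness. Then $I(Y;\Gamma)\le I(Y;N)$. Let $\Theta$ be the diagonal matrix with entries $\theta^{|S|}$, and put
$$\Gamma'=\Theta\Gamma+(\mathrm{Id}-\Theta^2)^{1/2}\,\Xi,$$
where $\Xi$ is an independent standard Gaussian vector.

Given $N$, the vector $\Lambda(N')$ has mean $\Theta\Lambda(N)$ and covariance
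$$\Sigma_{ST}=\big(\theta^{|S\triangle T|}-\theta^{|S|+|T|}\big)\frac1m\sum_xN_x\chi_{S\triangle T}(x).$$
The diagonal of $\Sigma$ is that of $\mathrm{Id}-\Theta^2$, and every other entry has mean square at most $1/m$. So $\|\Sigma-(\mathrm{Id}-\Theta^2)\|_F\le m^{-1/4}$, except with probability $Q^2m^{-1/2}$. In that case the least eigenvalue of $\Sigma$ is at least $(1-\theta^2)/2$, provided $A$ is large.

Condition on $(Y,N,\Gamma)$, outside the two exceptional events. By Theorem 8.2, the law of $N'$ is within $O(Q^2m^{-1/7})$ of the image under $\Psi$ of $\mathcal N(\Theta\Lambda(N),\Sigma)$. By Pinsker's inequality, this Gaussian law is within $O(m^{-1/4}+Q^{3/2}m^{-1/2})$ of $\mathcal N(\Theta\Gamma,\mathrm{Id}-\Theta^2)$, which is the conditional law of $\Gamma'$.

We can therefore couple $N'$ and $\Psi(\Gamma')$, preserving the joint law of each with $Y$, so that they differ with probability $O(Q^2m^{-1/7})$. Since $N'$ takes at most $(m+1)^Q$ values, Fano's inequality gives
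$$I(Y;N')\le I(Y;\Gamma')+\log2+O\big(Q^3m^{-1/7}\log(m+1)\big)=I(Y;\Gamma')+O(1)$$
when $A$ is large.

Finally, the pairs $(\Gamma_S,\Gamma'_S)$ are independent. Those with $|S|>r$ are $(\theta^{2r+2},0)$-contracting, and the others are $(0,O(1))$-contracting. Combining them proves the lemma. ∎

### 8.2 Information about an ancestor

**Lemma 8.4.** *There is a constant $c_0\in(0,1/10]$ with the following property. If $k$ is large, $p\ge1/\log k$, and $L$ is an integer with $1\le L\le c_0\log k$, then for every integer $r\ge0$,*
$$I_{h+1}\le\big(4e^{-pL/2}+2\theta^{2r+2}\big)I_h+O\Big(L\binom{L}{\le r}\Big).$$

*Proof.* Let $u$ have height $h$, put $X=X_u$ and $Y=Y_u$, and let $X'$ be the genome of its parent. The two subtrees of the parent are independent given $X'$, so $I_{h+1}\le2I(Y;X')$. By reversibility we may generate $X'$ from $X$, using a set of cuts $\mathcal C$ that is independent of $(X,Y)$.

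Let $X_{\rm long}$ be the restriction of $X$ to the pieces longer than $L$. If there is no cut, it is all of $X$. For $\ell\le L$, let $N_\ell$ and $N'_\ell$ be the histograms of the pieces of length $\ell$ before and after substitution. Write $N$ and $N'$ for the tuples of these histograms.

The order of the pieces is uniform, so $X'$ can be generated from $\mathcal C$, $X_{\rm long}$ and $N'$. Given $\mathcal C$, the variable $X_{\rm long}$ and the pairs $(N_\ell,N'_\ell)$ are independent. Hence
$$I(Y;X')\le I(Y;X_{\rm long}\mid\mathcal C)+I(Y,X_{\rm long};N'\mid\mathcal C). \tag{4}$$

A position lies in a long piece only if at least $L/2$ consecutive adjacencies on one side of it are uncut. This has probability at most $2e^{-pL/2}$. The letters of $X$ are independent, so every set of positions $P$ satisfies
$$I(Y;X_P)\le\sum_{i\in P}I(Y;X_i\mid X_{<i}).$$
Averaging over $\mathcal C$ bounds the first term of (4) by $2e^{-pL/2}I_h$.

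Let $m_\ell$ be the number of pieces of length $\ell\le L$. Its mean is $kp^2(1-p)^{\ell-1}\ge k^{0.8}$, and its variance is at most $2\ell+1$ times its mean. Thus $\Pr(m_\ell<\sqrt k)=O(Lk^{-0.8})$.

Choose $c_0$ so that $2^{AL}\le\sqrt k$. When $m_\ell\ge\sqrt k$, Lemma 8.3 applies to $(N_\ell,N_\ell')$. Otherwise this pair is $(0,2^\ell\log(k+1))$-contracting, which contributes $O(1)$ in expectation. So the second term of (4) is at most
$$\theta^{2r+2}\,I(Y,X_{\rm long};N\mid\mathcal C)+O\Big(L\binom{L}{\le r}\Big).$$
The mutual information here equals $I(Y;N\mid X_{\rm long},\mathcal C)$, which is at most $I_h$. ∎

**Proof of Proposition 8.1.** Since $C/\log k\le p\le1/2$, taking $C$ large makes $k$ large.

Suppose first that $\log I_h\ge C_1/p$, for a large constant $C_1$. Apply Lemma 8.4 with $L=\lfloor c_0\log I_h\rfloor$, and let $r$ tend to infinity. This gives
$$I_{h+1}\le6I_h^{1-c_0p/2}+O(I_h^{c_0})\le I_h^{1-c_0p/4}.$$
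As $I_0\le k$, within $O(p^{-1}\log\log k)$ levels we reach a height where $I_h\le e^{C_1/p}$.

From that height on, use $L=\lceil6/p\rceil$, which is at most $c_0\log k$, and a constant $r$ with $\theta^{2r+2}\le1/8$. Then
$$I_{h+1}\le I_h/2+O(p^{-r-1}).$$
After $O(1/p)$ further levels $I_h=O(p^{-r-1})$, and it stays within this bound. ∎

### 8.3 From ancestors to the topology

**Lemma 8.5.** *Let $h=\lfloor\frac12\log_2n\rfloor$. If $\max_{h'\ge h}I_{h'}=o(\log n)$, then reconstruction is impossible.*

*Proof.* Reveal to the estimator the $m=n/2^h\ge\sqrt n$ labelled subtrees of height $h$. The tree above them is uniform among $m!/2^{m-1}$ possibilities. The law of the data in each single subtree does not depend on this choice.

For every choice, the chain rule expresses the relative entropy of the joint law of the data, with respect to the product of these $m$ laws, as
$$\sum_{v\text{ of height}>h}I(Y_{v_0};Y_{v_1}),$$
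where $v_0,v_1$ are the children of $v$. Each term is at most $I(Y_{v_0};X_{v_0})=o(\log n)$. So the mutual information between the top of the tree and the data is $o(m\log n)$. The entropy of the top is $\Omega(m\log n)$, and Fano's inequality completes the proof. ∎

**Proof of Theorem 1.2.** Take $C$ and $r$ from Proposition 8.1, and put $c=1/(2r+3)\le1/3$. The assumptions give
$$p^{-1}\log\log k\le(\log n)^{5/6},\qquad p^{-r-1}\le\sqrt{\log n}.$$
Proposition 8.1 therefore supplies the hypothesis of Lemma 8.5. ∎

**Proof of Corollary 1.3.** The first statement is Theorem 1.1 with $\lambda=\theta$ and $\tau=1$. For the second, if $k\le\sqrt{\log n}$ we apply Lemma 8.5 with $I_h\le k$. Otherwise $\log k\ge\frac12\log\log n$, and Theorem 1.2 applies. The third follows from the first and from Theorem 1.2 with $k=n$. ∎

Finally, suppose that $2\theta^2<1$. The argument of [Mos03] carries over. A uniform sign and its noisy copy form a $(\theta^2,0)$-contracting pair [AG76]. Revealing the permutation on an edge therefore gives $I_{h+1}\le2\theta^2I_h$, whatever the value of $p$. By Lemma 8.5, reconstruction is impossible for $k\le n^{c}$, where $c>0$ depends only on $\theta$.
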